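\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,mathrsfs}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\eps}{\varepsilon}
\newcommand{\BR}{\mathbb{R}}
\newcommand{\BP}{\mathbb{P}}
\newcommand{\BE}{\mathbb{E}}
\newcommand{\filt}{\mathscr{F}}
\newcommand{\cc}{\mathsf{c}}
\newcommand{\sJ}{\mathsf{J}}
\newcommand{\sV}{\mathsf{V}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\dv}{div}

\begin{document}

\title[The phase of the exit time]{The phase of the exit time for nonlinear systems with fast periodic sampling and small nondegenerate noise}
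\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A feedback system is sampled every $\delta$ time units and perturbed by nondegenerate white noise of size $\eps$. After an exponentially long time, it leaves a given domain attracted to its stable equilibrium. We ask where in the sampling period this happens. We assume smooth coefficients, an inward drift on the boundary, a unique most likely exit point, a quasipotential that is smooth near the optimal exit path, and $\delta\le\eps^\alpha$ for some $\alpha>0$. The exit phase $\theta\in[0,1)$ then becomes uniform if $\delta/\eps\to0$. If $\delta/\eps\to\cc\in(0,\infty)$, its limiting density is proportional to $\exp\{\cc^2w_*\theta(1-\theta)/2\}$, with an explicit constant $w_*$. If $\delta/\eps\to\infty$, exits lock to the sampling instants when $w_*<0$, and to the midpoints between them when $w_*>0$. For $\delta\gg\eps^2$, we find how this affects the time until a sample records an exit. For a nondegenerate exit point, we also obtain a sharp equivalent of the mean exit time. It shows that for gradient closed loops, the effective drift governing typical fluctuations predicts the first-order change of the exit barrier with the opposite sign.
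\end{abstract}

\maketitle

\section{Introduction}\label{S:Intro}

A digital controller computes its output from the latest measurement and holds it until the next one arrives. If measurements are $\delta$ time units apart and the plant is subject to small Brownian disturbances, the state solves
\begin{equation}\label{E:intro}
dX_t=c\big(X_t,X_{\pi_\delta(t)}\big)\,dt+\eps\sigma(X_t)\,dW_t,\qquad \pi_\delta(t)\triangleq\delta\lfloor t/\delta\rfloor .
\end{equation}
The main example is $c(x,y)=f(x)+g(x)\kappa(y)$, where $\kappa$ is the feedback law. Put $b(x)\triangleq c(x,x)$ and $\sJ(x)\triangleq D_yc(x,y)|_{y=x}$, so that $\sJ=gD\kappa$ in this example. Dhama and Pahlajani \cite{DP} showed that $X$ follows the equation $\dot x=b(x)$ on bounded time intervals as $\eps,\delta\searrow0$. The fluctuations about this limit depend on
\begin{equation}\label{E:c}
\cc\triangleq\lim_{\eps\searrow0}\delta/\eps ,
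\end{equation}
and the cases $\cc=0$, $0<\cc<\infty$ and $\cc=\infty$ are called Regimes 1, 2 and 3. In their central limit theorem for Regimes 1 and 2, sampling acts as an \emph{effective drift} $-\frac\delta2\sJ b$. This drift is autonomous, so the sampling clock has been averaged away.

We ask whether the clock is also forgotten when the system fails. Let $\tau$ be the first exit time from a domain $D$ around a stable equilibrium, and call the fractional part of $\tau/\delta$ the \emph{exit phase}. Since $\tau$ is exponentially large and $\delta$ is small, one might expect the phase to be uniform. We show that in general this is true only in Regime 1. Our hypotheses are the classical ones for exit against an inward drift, together with smoothness of the quasipotential near the optimal path and a bound $\delta\le\eps^\alpha$. Under them, Theorem \ref{T:phase} gives an explicit limit law in Regime 2, which depends on the system through one number $w_*$ and is not uniform unless $w_*=0$. In Regime 3, exits occur at the sampling instants if $w_*<0$ and halfway between them if $w_*>0$. Theorem \ref{T:observed} shows how this determines the time until a sample is first found outside $D$. Theorem \ref{T:mean} gives $\BE\tau$ up to a factor $1+o(1)$ when the exit point is nondegenerate.

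A heuristic explains why the threshold is again $\delta\asymp\eps$. Along a path with velocity $v$, the hold changes the drift at phase $\theta$ by about $-\delta\theta\,\sJ v$. The mean of this sawtooth, with $v=b$, is the effective drift. Its oscillating part displaces the state by only $\frac12\delta^2\theta(1-\theta)\sJ v$, which the central limit theorem cannot see. Exit rates, however, respond to displacements of order $\eps^2$. Moreover, the relevant $v$ is the velocity of the escaping path, which for a gradient system is $-b$. This is the source of the sign reversal in Corollary \ref{C:sign}.

We briefly review related work. The analysis of \eqref{E:intro} began with linear systems \cite{DPlin}. It has been extended to jump noise \cite{Dh}, to bounds that are uniform in time \cite{DS}, and to random sampling \cite{IK}. These results concern typical fluctuations. Without sampling, the exit problem is classical \cite{FW,Day83}. The prefactor of the mean exit time was derived formally in \cite{MS,BR}, and rigorous results include \cite{Day87,LMN}. The constant $\mathsf A$ in Theorem \ref{T:mean} is this known prefactor; what is new there is the dependence on $\delta$. For equations with a fixed delay, Lipshutz \cite{Li} proved logarithmic bounds on exit times. Schwartz, Billings, Carr and Dykman \cite{SBCD} computed, by formal perturbation theory, the first-order effect of a small delay on the activation energy, and our coefficient $\sV_1$ is the analogue for a hold. Excursions missed by discrete observation of an autonomous process are also well studied; see \cite{Ma} and its references.

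The closest phenomenon is the synchronization of escape with a periodic force whose period is fixed or long \cite{BG,DR,HI}. In \eqref{E:intro} there is no external force, the period tends to zero, the limiting system is autonomous, and the modulation is generated by the escaping path itself. We are not aware of an earlier result on the exit phase of a sampled system.

Our proof computes the probability of being outside $D$ at each phase and divides it by the mean duration of an excursion. This principle is Aldous's clumping heuristic \cite{Al}, and it is related to Day's use of the stationary density \cite{Day87}. We justify it by a resolvent identity. The main work is to construct a nearly periodic density for \eqref{E:intro}, with small relative error in the tail, uniformly in $\delta$. For a single holding period we adapt the classical small-noise parametrix \cite{Ki}.

Section \ref{S:Results} contains the assumptions, the results and their interpretation for control. Section \ref{S:Periodic} constructs the periodic density, and Section \ref{S:Exit} deduces the theorems. Both rely on lemmas whose proofs are collected in Section \ref{S:Lemmas}. Examples and concluding remarks occupy Sections \ref{S:Examples} and \ref{S:Conclusions}.

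\subsection*{Notation and Conventions}
We write $h\triangleq\eps^2$, and limits are taken as $\eps\searrow0$. The letter $C$ denotes positive constants, independent of $\eps$ and $\delta$, which may change between occurrences. A quantity is \emph{negligible} if it is $O(e^{-K/h})$ for every $K$. The space $C_b^\infty$ consists of smooth functions that are bounded together with each derivative. For matrices, $A:B\triangleq\sum A_{ij}B_{ij}$ and $(\dv A)_j\triangleq\sum_i\partial_iA_{ij}$. The fractional part of $t$ is $\{t\}$, the integral of $u$ against $\mu$ is $\mu(u)$, and $\Rightarrow$ denotes convergence in law.

\section{Problem Statement and Results}\label{S:Results}

\subsection{Problem Setup}
To cover first-order corrections of the drift at the same time, we study
\begin{equation}\label{E:sde}
dX_t=c_\delta\big(X_t,X_{\pi_\delta(t)}\big)\,dt+\eps\sigma(X_t)\,dW_t,\qquad c_\delta\triangleq c+\delta c_1,\qquad X_0=x_0\in D.
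\end{equation}
Here $X$ and $W$ are $n$-dimensional, and $c_1=0$ gives \eqref{E:intro}. The functions $b$ and $\sJ$ are defined from $c$ as before, and $a\triangleq\sigma\sigma^\top$.

\begin{assumption}\label{A:coeff}
The functions $c,c_1,\sigma$ belong to $C_b^\infty$, the matrix $a$ is uniformly positive definite, and $c(0,0)=c_1(0,0)=0$. For some $\alpha>0$, we have $0<\delta=\delta_\eps\le\eps^\alpha$.
\end{assumption}

\begin{assumption}\label{A:domain}
The domain $D\ni0$ is bounded and smooth, with outer unit normal $\nu$, and $b\cdot\nu<0$ on $\partial D$. The eigenvalues of $Db(0)$ have negative real parts, and every solution of $\dot x=b(x)$ starting in $\overline D$ tends to $0$.
\end{assumption}

Let $V(x,y)$ be the infimum of the action $\frac12\int|\sigma(\phi)^{-1}(\dot\phi-b(\phi))|^2dt$ over paths $\phi$ of any duration from $x$ to $y$. Set
\[
V(x)\triangleq V(0,x),\qquad \Psi(x)\triangleq\inf_{y\notin D}V(x,y),\qquad V^*\triangleq\min_{\partial D}V=\Psi(0).
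\]
The functions $V$ and $\Psi$ are Lipschitz, and $V+\Psi\ge V^*$. The set $\Gamma\triangleq\{V+\Psi=V^*\}$ consists of the points on optimal exit paths. It contains $0$.

\begin{assumption}\label{A:V}
The minimum of $V$ on $\partial D$ is attained at a single point $z$, and $V$ is $C^\infty$ in a neighborhood of $\Gamma$.
\end{assumption}

The smoothness holds whenever $b=-\frac12a\nabla\mathcal V$ for a smooth $\mathcal V$, hence always when $n=1$. It also holds when $b$ is linear and $\sigma$ is constant. See \cite{DD} for the general regularity theory. Unbounded coefficients may be cut off away from $\overline D$, since this changes neither the exit time nor $V$ near $\Gamma$.

Near $\Gamma$, the function $V$ solves the Hamilton--Jacobi equation \cite[Chapter 4]{FW}
\begin{equation}\label{E:HJ}
H(x,\nabla V)=0,\qquad H(x,p)\triangleq b(x)\cdot p+\tfrac12p\cdot a(x)p .
\end{equation}
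There we define
\[
\hat b\triangleq b+a\nabla V,\qquad w\triangleq\nabla V\cdot\sJ\hat b,\qquad \varrho\triangleq\dv b+\dv a\cdot\nabla V+\tfrac12a:D^2V .
\]
The optimal exit path $(\varphi_t)_{t\le0}$ solves $\dot\varphi=\hat b(\varphi)$ with $\varphi_0=z$. By Lemma \ref{L:geometry} below, $w_*\triangleq w(z)$ can be computed from the coefficients at $z$ alone:
\begin{equation}\label{E:wstar}
w_*=p_*\cdot\sJ(z)\big(b(z)+a(z)p_*\big),\qquad p_*\triangleq-2\,\frac{b\cdot\nu}{\nu\cdot a\nu}\,\nu\,\Big|_z .
\end{equation}
We also put $\beta_*\triangleq|b\cdot\nu|/\sqrt{\nu\cdot a\nu}$, evaluated at $z$. The random variables of interest are
\[
\tau\triangleq\inf\{t:X_t\notin D\},\qquad \Theta\triangleq\{\tau/\delta\},\qquad \tau^\sharp\triangleq\min\{k\delta:k\in\mathbb N,\ X_{k\delta}\notin D\}.
\]

\subsection{Main Results}
Let $\mathcal E$ denote an exponential random variable with mean one.

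\begin{theorem}[Exit phase]\label{T:phase}
Let Assumptions \ref{A:coeff}--\ref{A:V} hold, and suppose that the limit $\cc\in[0,\infty]$ in \eqref{E:c} exists. Then $\tau/\BE\tau\Rightarrow\mathcal E$, and $X_\tau\to z$ in probability. Moreover:
\begin{enumerate}
\item[(i)] If $\cc<\infty$, then $\Theta$ converges in law to the distribution on $[0,1]$ with density
\[
\frac{1}{\mathsf I(\cc)}\exp\Big\{\frac{\cc^2w_*}{2}\,\theta(1-\theta)\Big\},\qquad \mathsf I(\cc)\triangleq\int_0^1e^{\cc^2w_*\theta(1-\theta)/2}\,d\theta .
\]
\item[(ii)] If $\cc=\infty$ and $w_*>0$, then $\Theta\to\frac12$ in probability.
\item[(iii)] If $\cc=\infty$ and $w_*<0$, let $\tau^\circ$ be the sampling instant nearest to $\tau$. Then
\[
\frac{|w_*|\,\delta}{2\eps^2}\,(\tau-\tau^\circ)
\]
converges in law to the distribution with density $\frac12e^{-|u|}$ on $\BR$. In particular, $(\tau-\tau^\circ)/\delta\to0$ in probability.
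\end{enumerate}
In each case the convergence is joint with that of $\tau/\BE\tau$, and the limits are independent.
\end{theorem}

\begin{theorem}[First recorded exit]\label{T:observed}
In the setting of Theorem \ref{T:phase}, suppose that $\delta/\eps^2\to\infty$. Then $\tau^\sharp/(\mathsf K_\eps\BE\tau)\Rightarrow\mathcal E$ for constants $\mathsf K_\eps$ that satisfy
\[
\mathsf K_\eps=\begin{cases}
(2+o(1))\,\beta_*^2\,\mathsf I(\cc)\,\delta/\eps^2 &\text{if }\cc<\infty,\\[2pt]
(\delta/\eps^2)\exp\{(w_*+o(1))\,\delta^2/(8\eps^2)\} &\text{if }\cc=\infty,\ w_*>0,\\[2pt]
(8+o(1))\,\beta_*^2/(|w_*|\,\delta) &\text{if }\cc=\infty,\ w_*<0.
\end{cases}
\]
\end{theorem}

Let $Q\triangleq D^2V(0)$, and let $Q_\partial$ be the Hessian of $V|_{\partial D}$ at $z$ in an orthonormal tangent basis. If $n=1$, put $\det Q_\partial=1$.

\begin{theorem}[Mean exit time]\label{T:mean}
Let Assumptions \ref{A:coeff}--\ref{A:V} hold, and suppose that $\det Q_\partial>0$. There are polynomials $\sV_j(\theta)$, independent of $\eps$, $\delta$ and $\alpha$, such that
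\begin{equation}\label{E:mean}
\BE\tau=(1+o(1))\,\mathsf A\,\eps\,\bigg(\int_0^1\exp\Big\{-\frac1{\eps^2}\sum_{0\le j\le2/\alpha}\delta^j\,\sV_j(\theta)\Big\}\,d\theta\bigg)^{-1},
\end{equation}
where
\[
\mathsf A\triangleq\frac{\sqrt{2\pi}}{|b(z)\cdot\nu(z)|}\sqrt{\frac{\det Q_\partial}{\det Q}}\,\exp\Big\{\int_{-\infty}^0\varrho(\varphi_t)\,dt\Big\}.
\]
The first three are $\sV_0=V^*$,
\begin{equation}\label{E:V1}
\sV_1=\int_{-\infty}^0\nabla V(\varphi_t)\cdot\Big[\tfrac12\sJ(\varphi_t)\dot\varphi_t-c_1(\varphi_t,\varphi_t)\Big]dt,\qquad \sV_2(\theta)=\sV_2(0)-\frac{w_*}2\,\theta(1-\theta).
\end{equation}
\end{theorem}

\begin{remark}
The proof gives a recursion for all the $\sV_j$. The mean exit time feels the sampling as soon as $\delta\asymp\eps^2$, which is deep inside Regime 1. The phase feels it only when $\delta\asymp\eps$. The correction $c_1$ changes $\sV_1$ but has no effect on the limit laws in Theorem \ref{T:phase}.
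\end{remark}

\subsection{Applications to control}
If $D$ is a safe operating region, then $\tau$ is the first violation and $\tau^\sharp$ is the first violation that appears in the controller's record. When $w_*>0$ in Regime 3, violations hide between samples, and the record overstates the time to failure by a factor exponential in $\delta^2/\eps^2$. When $w_*<0$, the factor $\mathsf K_\eps$ is largest in Regime 2, where it has order $1/\eps$. Beyond that point, slower sampling \emph{reduces} the factor, because violations move toward the sampling instants.

We next test the effective drift as a model for failure. Let $c(x,y)=f(x)+g(x)\kappa(y)$ with $f,g,\kappa\in C_b^\infty$. Consider the exit times
\begin{itemize}
\item $\tau^{\rm id}$ of the ideal diffusion, with drift $b$;
\item $\tau^{\rm s}$ of the sampled system \eqref{E:intro};
\item $\tau^{\rm eff}$ of the diffusion with drift $b-\frac\delta2\sJ b$;
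\item $\tau^{\rm comp}$ of the sampled system with feedback $\kappa+\frac\delta2D\kappa\,b$, which cancels the effective drift.
\end{itemize}

\begin{corollary}\label{C:sign}
In the setting of Theorem \ref{T:mean}, suppose that $b=-\frac12a\nabla V$ near $\Gamma$ and that $\delta/\eps^2$ is bounded away from zero. Let $\Delta\triangleq\frac12\int_{-\infty}^0w(\varphi_t)\,dt$. Then
\[
\frac{\eps^2}\delta\log\frac{\BE\tau^{\rm s}}{\BE\tau^{\rm id}}\to\Delta,\qquad
\frac{\eps^2}\delta\log\frac{\BE\tau^{\rm eff}}{\BE\tau^{\rm id}}\to-\Delta,\qquad
\frac{\eps^2}\delta\log\frac{\BE\tau^{\rm comp}}{\BE\tau^{\rm id}}\to2\Delta .
\]
\end{corollary}

\begin{proof}
All four systems have the form \eqref{E:sde} with the same $b$ and $\sigma$, hence the same $V^*$ and $\mathsf A$. For the two diffusions we take $c(x,y)=b(x)$, so the first term in \eqref{E:V1} is absent. The ideal diffusion does not depend on $\delta$, and taking $\delta=\eps^3$ gives $\BE\tau^{\rm id}\sim\mathsf A\eps e^{V^*/\eps^2}$. Each limit is therefore the corresponding $\sV_1$. Here $\dot\varphi=-b(\varphi)$, and $c_1(x,x)$ equals $0$, $-\frac12\sJ b$ and $\frac12\sJ b$ in the three cases.
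\end{proof}

Thus, when sampling lowers the barrier of a gradient closed loop, the effective drift predicts an equal rise, and cancelling that drift doubles the loss. There is no conflict with \cite{DP}, whose theorem concerns bounded time intervals.

\section{Limiting Periodic Behavior}\label{S:Periodic}

Assumptions \ref{A:coeff}--\ref{A:V} are in force from now on. The goal of this section is Proposition \ref{P:occupation}, which gives the probability of being outside $D$ at each phase.

\subsection{Preliminaries and supporting lemmas}
Fix $r\in C_b^\infty$, negative in $D$ and positive outside $\overline D$, and constants $r_0,\beta_0>0$ with the following property. On the collar $\{|r|\le r_0\}$, the function $r$ is the signed distance to $\partial D$ in the Riemannian metric $a^{-1}$, and
\begin{equation}\label{E:collar}
\nabla r\cdot a\nabla r=1,\qquad \beta(x)\triangleq-b(x)\cdot\nabla r(x)\ge2\beta_0 .
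\end{equation}
Note that $\beta(z)=\beta_*$. Let $\mathcal O\triangleq\{r<r_0/2\}$.

To make the process recurrent, we modify it away from $\overline D$. At each positive sampling instant we toss an independent coin with success probability $\delta$. On success, a state outside $\mathcal O$ is reset to $0$ before the sample is taken. This does not change $\tau$ or $X_\tau$. We keep the name $X$ for the modified process, write $\filt_t$ for its filtration, and write $\BP_x$ when $X_0=x$. The sequence $(X_{k\delta})$ is a Markov chain. Finally, set
\[
T\triangleq\delta\lceil\eps^{-3}/\delta\rceil,\qquad \varsigma\triangleq\inf\{t:|X_t-X_{\pi_\delta(t)}|\ge\delta^{1/4}\}.
\]

\begin{lemma}\label{L:geometry}
\textup{(a)} We have $V\ge|x|^2/C$ on $\overline D$, $V\ge V^*+\beta_0\min(r,r_0)$ on $D^c$, and $0<\Psi\le V^*$ on $D$. Also, $\nabla V(z)=p_*=2\beta_*\nabla r(z)$ and $\varrho(0)=0$.

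\textup{(b)} There is an open set $\cN\supset\Gamma$, on which $V$ is smooth, such that the flow $\varphi_t(x)$ of $\hat b$ stays in $\cN$ for $t\le0$ and tends to $0$ as $t\to-\infty$. For $G\in C^\infty(\cN)$, the function
\[
u(x)=\int_{-\infty}^0\big[G(\varphi_t(x))-G(0)\big]\,dt
\]
is smooth on $\cN$ and satisfies $\hat b\cdot\nabla u=G-G(0)$ and $u(0)=0$.
\end{lemma}

Let $L_y\triangleq c_\delta(\cdot,y)\cdot\nabla+\frac h2a:D^2$ be the generator during a hold with sample $y$, and put $P_t\psi(y)\triangleq(e^{tL_y}\psi)(y)$. For a vector field $v$, the function $e^{-U/h}$ solves the forward equation with drift $v$ exactly when $\partial_tU=\mathcal G_v[U]$, where
\[
\mathcal G_v[U]\triangleq-v\cdot\nabla U-\tfrac12\nabla U\cdot a\nabla U+h\big(\dv v+\dv a\cdot\nabla U+\tfrac12a:D^2U\big)-\tfrac{h^2}2\dv\dv a .
\]
The next lemma describes one hold. It requires no relation between $t$ and $h$.

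\begin{lemma}\label{L:hold}
There are expressions $\cF_j[U]$, $j\ge1$, polynomial in $\delta$, $h$ and the derivatives of $U$ of order at least one, with coefficients in $C_b^\infty$, for which the following holds. Let $U$ range over a family in which $U(x)\ge|x|-C$ and the derivatives of each order at least one are uniformly bounded. For each $N\ge1$ there is $t_0>0$ such that
\begin{equation}\label{E:hold}
\int e^{-U/h}P_t\psi\,dy=e^{O(t^{N+1}/h)}\int\exp\Big\{-\frac1h\Big(U+\sum_{j=1}^Nt^j\cF_j[U]\Big)\Big\}\psi\,dx+O\big(e^{-1/(Cht)}\big),
\end{equation}
uniformly in $U$, in $t\in(0,t_0]$, in $\delta,h\in(0,1]$, and in Borel $\psi$ with $0\le\psi\le1$. Moreover, $\cF_1=\mathcal G_v$ with $v(x)=c_\delta(x,x)$, and
\begin{equation}\label{E:F2}
2\cF_2[U]\big|_{\delta=h=0}=\nabla U\cdot\sJ(b+a\nabla U)+(b+a\nabla U)\cdot\nabla\big[H(x,\nabla U)\big].
\end{equation}
\end{lemma}

\begin{lemma}\label{L:apriori}
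\textup{(a)} The ratio $\BP_x(\varsigma\le t)/(1+t)$ is negligible, uniformly in $x$ and $t$. If $S$ is a stopping time, then on $\{S<\varsigma\}$ the conditional probability, given $\filt_S$, that $|X_t-X_{\pi_\delta(t)}|$ reaches $2\delta^{1/4}$ during $[S,S+2T]$ is uniformly negligible.

\textup{(b)} For each $\gamma>0$ and all small $\eps$, we have $\BP_x(\tau\le2T)\le e^{-(\Psi(x)-\gamma)/h}$ for all $x\in\BR^n$.
\end{lemma}

\begin{lemma}\label{L:mixing}
The total variation distance between the laws of $X_T$ under $\BP_x$ and $\BP_{x'}$ is negligible, uniformly in $x,x'\in\BR^n$.
\end{lemma}

\subsection{Construction of the periodic density}
Fix an integer $N\ge7/\min(\alpha,2)$, so that $(\delta+h)^N/h=O(\eps^4)$. On $\cN$ we look for
\[
U=\sum_{j+k<N}\delta^jh^kU_{jk},\qquad U_{00}=V,\qquad\text{and set}\qquad F_t\triangleq U+\sum_{j=1}^Nt^j\cF_j[U].
\]
The expression $(F_\delta-U)/\delta$ is a polynomial in $(\delta,h)$. Its constant term is $-H(x,\nabla V)=0$. For $0<j+k<N$, its coefficient of $\delta^jh^k$ is $-\hat b\cdot\nabla U_{jk}+G_{jk}$, where $G_{jk}$ involves only the $U_{j'k'}$ with $j'+k'<j+k$. We use Lemma \ref{L:geometry}(b) to solve recursively
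\begin{equation}\label{E:transport}
\hat b\cdot\nabla U_{jk}=G_{jk}-G_{jk}(0),\qquad U_{jk}(0)=0 .
\end{equation}
By Lemma \ref{L:hold} and \eqref{E:HJ},
\begin{equation}\label{E:sources}
\cF_2[V]\big|_{\delta=h=0}=\tfrac12w,\qquad G_{10}=\tfrac12w-c_1(x,x)\cdot\nabla V,\qquad G_{01}=\varrho .
\end{equation}

Choose $\chi_0\in C_c^\infty(\cN)$ with values in $[0,1]$, equal to $1$ on an open set $\cN'$ with $\Gamma\subset\cN'\subset\mathcal O$. Replace $U$ by $\chi_0U+(1-\chi_0)(V^*+\sqrt{1+|x|^2})$, and define $F_t$ on $\BR^n$ from this new $U$. Let $\widetilde V$ be the same modification of $V$. With the constant $\lambda\triangleq\sum\delta^jh^kG_{jk}(0)$, we then have
\begin{equation}\label{E:nearly}
F_\delta=U+\delta\lambda+O(\delta h\eps^4)\quad\text{on }\cN'.
\end{equation}
On all of $\BR^n$, $U=\widetilde V+O(\delta+h)$, and $F_t=U+O(\delta)$ for $t\le\delta$. Define
\[
\mu_\theta(dx)\triangleq Z^{-1}e^{-F_{\theta\delta}(x)/h}\,dx,\qquad Z\triangleq\int e^{-U/h}dx,\qquad m(\theta)\triangleq\mu_\theta(D^c),\qquad 0\le\theta<1 .
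\]
By Lemma \ref{L:geometry}(a), $\widetilde V$ has its unique minimum $0$ at the origin, so $Z=e^{o(1)/h}$. Its unique minimum over $D^c$ is $V^*$, attained at $z$. By the definition of $\Gamma$ and compactness, there is $\gamma>0$ such that
\begin{equation}\label{E:gap}
\widetilde V+\Psi\ge V^*+4\gamma\quad\text{outside }\cN'.
\end{equation}

\begin{proposition}\label{P:occupation}
Uniformly in $x\in\BR^n$, $t\ge T$ and Borel sets $A\subset D^c$,
\begin{equation}\label{E:occupation}
\BP_x(X_t\in A)=(1+O(\eps))\,\mu_{\{t/\delta\}}(A)+O\big(e^{-(V^*+\gamma)/h}\big).
\end{equation}
Uniformly in $\theta$, we have $m(\theta)=e^{-(V^*+o(1))/h}$ and
\begin{equation}\label{E:profile}
\frac{m(\theta)}{m(0)}=\exp\Big\{\frac{\delta^2}{2h}\,\theta(1-\theta)\big(w_*+o(1)\big)+o(1)\Big\}.
\end{equation}
The part of $D^c$ outside any fixed neighborhood of $z$ carries an exponentially small fraction of $m(\theta)$.
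\end{proposition}

\begin{proof}
\emph{Step 1: one period.} Apply \eqref{E:hold} with $t=\delta$. On $\cN'$ we use \eqref{E:nearly}, and elsewhere we use
\[
|e^{-F_\delta/h}-e^{-U/h}|\le C\delta h^{-1}e^{C\delta/h}e^{-U/h}.
\]
For Borel $u$ with $0\le u\le1$, this gives
\begin{equation}\label{E:oneperiod}
\mu_0(P_\delta u)=e^{-\delta\lambda/h+O(\delta\eps^4)}\mu_0(u\one_{\cN'})+\big(1+O(\delta e^{o(1)/h})\big)\mu_0(u\one_{\BR^n\setminus\cN'}),
\end{equation}
up to $\delta$ times a negligible error. Take $u=1$. The left side is $1$ and $\mu_0(\BR^n\setminus\cN')\le e^{-1/(Ch)}$. Hence $e^{-\delta\lambda/h}=1+O(\delta\eps^4)$, that is,
\begin{equation}\label{E:lambda}
\lambda=O(h\eps^4).
\end{equation}

Call $u$ \emph{admissible} if $0\le u\le\min(1,e^{-(\Psi-\gamma)/h})$. For such $u$, \eqref{E:gap} gives $\mu_0(u\one_{\BR^n\setminus\cN'})\le e^{-(V^*+3\gamma-o(1))/h}$. Thus \eqref{E:oneperiod} becomes
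\begin{equation}\label{E:admissible}
\mu_0(P_\delta u)=(1+O(\delta\eps^4))\,\mu_0(u)+O\big(\delta e^{-(V^*+2\gamma)/h}\big).
\end{equation}

\emph{Step 2: iteration.} Fix $\theta$ and put $u_k(x)\triangleq\BP_x(X_{(k+\theta)\delta}\in A)$. Then $u_0=P_{\theta\delta}\one_A$ and
\[
u_{k+1}=P_\delta\tilde u_k,\qquad \tilde u_k\triangleq u_k+\delta\one_{\mathcal O^c}\,(u_k(0)-u_k).
\]
For $k\delta\le T$, the function $u_k$ is admissible by Lemma \ref{L:apriori}(b). So is $\tilde u_k$, because $\Psi=0$ outside $\mathcal O$. By \eqref{E:gap},
\[
|\mu_0(\tilde u_k)-\mu_0(u_k)|\le\delta\mu_0(\mathcal O^c)\le\delta e^{-(V^*+2\gamma)/h}.
\]
We apply \eqref{E:admissible} $T/\delta$ times, noting that $T\eps^4=O(\eps)$, and then apply \eqref{E:hold} with $t=\theta\delta$ to $\mu_0(u_0)$. The result is
\[
\mu_0(u_{T/\delta})=(1+O(\eps))\,\mu_\theta(A)+O\big(Te^{-(V^*+2\gamma)/h}\big).
\]
By Lemma \ref{L:mixing}, $u_{T/\delta}$ is constant up to a negligible error. Each value of a later $u_k$ is an average of $u_{T/\delta}$. This proves \eqref{E:occupation}.

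\emph{Step 3: dependence on the phase.} The logarithmic asymptotics of $m(\theta)$ and the concentration at $z$ follow from $F_{\theta\delta}=\widetilde V+o(1)$. By \eqref{E:nearly} and \eqref{E:lambda}, $F_\delta-U=o(h)$ on $\cN'$. Subtracting $\theta(F_\delta-U)$ from $F_{\theta\delta}$, we obtain on $\cN'$
\begin{equation}\label{E:Ftheta}
F_{\theta\delta}=U+\sum_{j=2}^N\delta^j(\theta^j-\theta)\cF_j[U]+o(h).
\end{equation}
By \eqref{E:sources}, the sum equals $-\frac12\delta^2\theta(1-\theta)\big(w+O(\delta+h)\big)$. Restricting $m(\theta)$ and $m(0)$ to arbitrarily small neighborhoods of $z$ now gives \eqref{E:profile}.
\end{proof}

\section{Analysis of the exit time: Regimes 1, 2 and 3}\label{S:Exit}

We state three propositions, deduce the theorems from them, and then prove the propositions. Set
\begin{equation}\label{E:rates}
\bar m\triangleq\int_0^1m(\theta)\,d\theta,\qquad \Pi_\eps(d\theta)\triangleq\frac{m(\theta)}{\bar m}\,d\theta,\qquad \Lambda\triangleq\frac{2\beta_*^2\,\bar m}h,\qquad \Lambda^\sharp\triangleq\frac{m(0)}\delta .
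\end{equation}

\subsection{Proofs of Theorems \ref{T:phase}--\ref{T:mean}}

\begin{proposition}\label{P:resolvent}
Let $\phi_\eps$ be $1$-periodic functions with $|\phi_\eps|\le1$ and Lipschitz constants $o(\delta/h)$. For each $\zeta>0$, uniformly for $x_0$ in compact subsets of $D$,
\[
\BE\big[e^{-\zeta\Lambda\tau}\phi_\eps(\tau/\delta)\big]=\frac{\Pi_\eps(\phi_\eps)}{1+\zeta}+o(1).
\]
Furthermore, $\Lambda\BE\tau\to1$, and $X_\tau\to z$ in probability.
\end{proposition}

When $\delta=O(h)$, this allows only asymptotically constant test functions. The next result covers that case.

\begin{proposition}\label{P:fast}
If $\delta=O(h)$, then $\BE[e^{-\zeta\Lambda\tau+2\pi ik\tau/\delta}]\to0$ for each $\zeta>0$ and each integer $k\ne0$.
\end{proposition}

\begin{proposition}\label{P:observed}
If $\delta/h\to\infty$, then $\Lambda^\sharp\tau^\sharp\Rightarrow\mathcal E$ for the original process \eqref{E:sde}.
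\end{proposition}

\begin{proof}[Proof of Theorem \ref{T:phase}]
Proposition \ref{P:resolvent} with $\phi_\eps=1$ gives the first two assertions. For the phase, we may pass to a subsequence along which either $\delta=O(h)$ or $\delta/h\to\infty$. In the first case $\cc=0$, and Proposition \ref{P:fast} shows that $(\Lambda\tau,\Theta)$ converges to an independent pair with uniform second component.

In the second case, Proposition \ref{P:resolvent} applies to every fixed periodic Lipschitz function. By \eqref{E:profile}, $\Pi_\eps$ converges to the law in (i) if $\cc<\infty$, and to the point mass at $\frac12$ in case (ii).

For (iii), represent phases in $[-\frac12,\frac12)$, and let $A_\eps\triangleq|w_*|\delta^2/(2h)\to\infty$. Then \eqref{E:profile} reads
\begin{equation}\label{E:cusp}
m(\theta)/m(0)=\exp\{-A_\eps|\theta|(1-|\theta|)(1+o(1))+o(1)\}.
\end{equation}
By dominated convergence, the law of $A_\eps\theta$ under $\Pi_\eps$ tends to $\frac12e^{-|u|}du$. For compactly supported Lipschitz $\phi$, the periodic extension of $\phi(A_\eps\theta)$ has Lipschitz constant $O(\delta^2/h)=o(\delta/h)$. Proposition \ref{P:resolvent} therefore applies to it, and (iii) follows. In all cases, the product form of the limiting transform gives independence.
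\end{proof}

\begin{proof}[Proof of Theorem \ref{T:observed}]
By Propositions \ref{P:resolvent} and \ref{P:observed}, we may take
\[
\mathsf K_\eps=\frac{\Lambda}{\Lambda^\sharp}=\frac{2\beta_*^2\delta}h\int_0^1\frac{m(\theta)}{m(0)}\,d\theta .
\]
By \eqref{E:profile} and \eqref{E:cusp}, the integral is $\mathsf I(\cc)+o(1)$, $\exp\{(w_*+o(1))\delta^2/(8h)\}$ and $(2+o(1))/A_\eps$ in the three cases.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:mean}]
Let $F^0(\delta,\theta,x)$ be the value at $h=0$ of the polynomial on the right side of \eqref{E:Ftheta}. On $\cN'$ we have $F_{\theta\delta}=F^0+hU_{01}+o(h)$ and
\[
F^0=V+\delta U_{10}+\delta^2\big(U_{20}-\tfrac12\theta(1-\theta)w\big)+O(\delta^3).
\]
Both $Q$ and $Q_\partial$ are positive definite. By the implicit function theorem, the difference of local minima
\[
\sV(\delta,\theta)\triangleq\min_{x\in\partial D\text{ near }z}F^0(\delta,\theta,x)-\min_{x\text{ near }0}F^0(\delta,0,x)
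\]
is smooth for small $\delta$. Its Taylor coefficients $\sV_j(\theta)$ at $\delta=0$ are polynomials in $\theta$, and for $j<N$ they do not depend on $N$. In particular, $\sV_0=V^*$, $\sV_1=U_{10}(z)$, and $\sV_2(\theta)-\sV_2(0)=-\frac12w_*\theta(1-\theta)$. Formula \eqref{E:V1} follows from \eqref{E:transport} and \eqref{E:sources}. Likewise, $U_{01}(z)=\int_{-\infty}^0\varrho(\varphi_t)\,dt$.

Laplace's method at the interior minimum for $Z$, and at the boundary minimum for the integral over $D^c$, gives uniformly in $\theta$
\[
m(\theta)=(1+o(1))\,\frac{h}{|\nabla V(z)|}\,\frac1{\sqrt{2\pi h}}\sqrt{\frac{\det Q}{\det Q_\partial}}\;e^{-U_{01}(z)}\,e^{-\sV(\delta,\theta)/h}.
\]
Terms of order $\delta^j$ with $j>2/\alpha$ are $o(h)$. Since $2\beta_*^2/|p_*|=|b(z)\cdot\nu(z)|$, equation \eqref{E:mean} follows from \eqref{E:rates} and $\Lambda\BE\tau\to1$.
\end{proof}

\subsection{Proofs of Propositions \ref{P:resolvent}--\ref{P:observed}}
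We need one more lemma, which describes the process within distance $O(h)$ of the boundary. Let $B$ be a standard scalar Brownian motion.

\begin{lemma}\label{L:layer}
Fix $R,s_0>0$. The following hold uniformly over stopping times $S$, on the event $\{S<\varsigma,\ |r(X_S)|\le Rh\}$, conditionally on $\filt_S$.

\textup{(a)} The law of $(r(X_{S+hs})/h)_{s\le s_0}$ is within $o(1)$ in total variation of the law of $(r(X_S)/h+B_s-\beta(X_S)s)_{s\le s_0}$. Also, $\sup_{s\le s_0}|X_{S+hs}-X_S|\to0$ in probability.

\textup{(b)} For $t\le2T$, $\BP(X_{S+t}\notin D\mid\filt_S)\le e^{\beta_0R-\beta_0^2t/h}+e^{-1/(Ch)}$.
\end{lemma}

Since $\Lambda=e^{-(V^*+o(1))/h}$, we have $\Lambda T\to0$. Lemma \ref{L:apriori}(a) also shows that
\begin{equation}\label{E:bad}
\BE e^{-\zeta\Lambda\varsigma}=\int_0^\infty\zeta\Lambda e^{-\zeta\Lambda t}\,\BP(\varsigma\le t)\,dt\quad\text{is negligible.}
\end{equation}
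Both facts hold for $\Lambda^\sharp$ as well when $\delta\ge h$.

\begin{proof}[Proof of Proposition \ref{P:resolvent}]
Let $Y_t\triangleq(2\beta_*^2/h)\,e^{-\zeta\Lambda t}\phi_\eps(t/\delta)\one_{D^c}(X_t)$. We compute $\BE\int_0^\infty Y_t\,dt$ in two ways.

For a stopping time $S$, apply the Markov property at the next sampling instant and then \eqref{E:occupation}. The discount factor is asymptotically constant over intervals of length $2T$, so
\begin{equation}\label{E:tail}
\BE\Big[\int_{S+2T}^\infty Y_t\,dt\,\Big|\,\filt_S\Big]=\frac{e^{-\zeta\Lambda S}}\zeta\big(\Pi_\eps(\phi_\eps)+o(1)\big),
\end{equation}
with a uniform error. The interval $[0,2T]$ contributes at most $CTh^{-1}\BP(\tau\le2T)=o(1)$, by Lemmas \ref{L:geometry}(a) and \ref{L:apriori}(b). Taking $S=0$ therefore gives
\begin{equation}\label{E:total}
\BE\int_0^\infty Y_t\,dt=\frac{\Pi_\eps(\phi_\eps)}\zeta+o(1).
\end{equation}

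On the other hand, $Y$ vanishes before $\tau$. For $\beta'>0$, we have $\int_0^\infty\BP(B_s\ge\beta's)\,ds=1/(2\beta'^2)$. The function $\phi_\eps(t/\delta)$ changes by $o(1)$ over times of order $h$. Use Lemma \ref{L:layer}(a) on $[\tau,\tau+hs_0]$ and Lemma \ref{L:layer}(b) afterwards, and let $s_0\to\infty$. On $\{\tau<\varsigma\}$ this yields
\begin{equation}\label{E:clump}
\BE\Big[\int_\tau^{\tau+2T}Y_t\,dt\,\Big|\,\filt_\tau\Big]=e^{-\zeta\Lambda\tau}\Big(\frac{\beta_*^2}{\beta(X_\tau)^2}\,\phi_\eps(\tau/\delta)+o(1)\Big).
\end{equation}
By \eqref{E:bad}, the event $\{\tau\ge\varsigma\}$ contributes negligibly to the expectation of either side.

To locate $X_\tau$, fix $\eta>0$. In the definition of $Y$, take $\phi_\eps=1$ and replace $D^c$ by $D^c\cap\{|x-z|>\eta\}$. By Proposition \ref{P:occupation}, the total expectation is now $o(1)$. By Lemma \ref{L:layer}(a), the interval $[\tau,\tau+h]$ alone contributes at least
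\[
C^{-1}\BE\big[e^{-\zeta\Lambda\tau};\ |X_\tau-z|>2\eta,\ \tau<\varsigma\big].
\]
Together with \eqref{E:bad}, this shows that
\begin{equation}\label{E:location}
\BE\big[e^{-\zeta\Lambda\tau};\ |X_\tau-z|>2\eta\big]\to0 .
\end{equation}

We may thus replace $\beta(X_\tau)$ by $\beta_*$ in the expectation of \eqref{E:clump}. Adding \eqref{E:tail} with $S=\tau$ and comparing with \eqref{E:total}, we get
\[
\frac{\Pi_\eps(\phi_\eps)}\zeta=\BE\big[e^{-\zeta\Lambda\tau}\phi_\eps(\tau/\delta)\big]+\frac{\Pi_\eps(\phi_\eps)}\zeta\,\BE e^{-\zeta\Lambda\tau}+o(1).
\]
The choice $\phi_\eps=1$ gives $\BE e^{-\zeta\Lambda\tau}\to1/(1+\zeta)$, and substituting this back gives the stated formula. All estimates are uniform for $x_0$ in compact subsets of $D$. Since $\Lambda\tau$ is tight, \eqref{E:location} implies $X_\tau\to z$ in probability.

Finally, from any point of $D$, with probability tending to one uniformly, the process has either exited or is in a fixed small ball around $0$ after a bounded time. Hence $\sup_{x\in D}\BP_x(\tau>2/\Lambda)\le\frac12$ for small $\eps$. The Markov property at sampling instants then gives uniform exponential tails for $\Lambda\tau$, so $\Lambda\BE\tau\to1$.
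\end{proof}

\begin{proof}[Proof of Proposition \ref{P:fast}]
The number $\xi\triangleq2\pi kh/\delta$ is bounded away from $0$. Fix $R\ge1$. Let $\vartheta$ be the exit time of $-R+B_s-\beta's$ from $(-2R,0)$. By Girsanov's theorem,
\begin{equation}\label{E:cosh}
\BE\big[e^{i\xi\vartheta};\ \text{exit at }0\big]=\frac{e^{-\beta'R}}{2\cosh\big(R\sqrt{\beta'^2-2i\xi}\big)}.
\end{equation}
For $\beta'$ in a compact subset of $(0,\infty)$, we have $\operatorname{Re}\sqrt{\beta'^2-2i\xi}\ge\beta'+1/C$. The modulus of \eqref{E:cosh} is therefore at most $Ce^{-R/C}\,\BP(\text{exit at }0)$, with $C$ independent of $R$.

Put $S_0'=0$. Let $S_j$ be the first time after $S_{j-1}'$ at which $r(X)=-Rh$, and let $S_j'$ be the next time at which $r(X)\in\{-2Rh,0\}$. Then $\tau=S_j'$ for exactly one $j$. For fixed $R$, the Brownian probability of exit at $0$ is bounded below and $\vartheta$ is tight. So Lemma \ref{L:layer}(a) shows that, for small $\eps$ and on $\{S_j<\tau\wedge\varsigma\}$,
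\[
\Big|\BE\big[e^{(-\zeta\Lambda+2\pi ik/\delta)(S_j'-S_j)};\ \tau=S_j'\,\big|\,\filt_{S_j}\big]\Big|\le2Ce^{-R/C}\,\BP(\tau=S_j'\mid\filt_{S_j}).
\]
Multiply by $e^{(-\zeta\Lambda+2\pi ik/\delta)S_j}$, take expectations and sum over $j$. The event that $\tau=S_j'$ with $S_j\ge\varsigma$ is handled by \eqref{E:bad}. We obtain $\limsup|\BE e^{-\zeta\Lambda\tau+2\pi ik\tau/\delta}|\le2Ce^{-R/C}$. Now let $R\to\infty$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{P:observed}]
For $0<R\le\infty$, let $\mathcal B_R\triangleq\{0\le r\le Rh\}$, so that $\mathcal B_\infty=D^c$. Let $\tau_R$ be the first sampling instant at which the modified process lies in $\mathcal B_R$. Use $r$ as a coordinate near $z$. Since $\nabla V(z)=2\beta_*\nabla r(z)$, integration in $r$ gives
\[
\mu_0(\mathcal B_R)/m(0)\to p_R\triangleq1-e^{-2\beta_*R}.
\]
We compute $\BE\sum_ke^{-\zeta\Lambda^\sharp k\delta}\one_{\mathcal B_R}(X_{k\delta})$ in two ways, using \eqref{E:occupation} as in \eqref{E:tail} and \eqref{E:total}. The initial terms contribute $O(T/\delta)\BP(\tau\le2T)=o(1)$, and we find
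\[
\frac{p_R}\zeta=\BE\big[e^{-\zeta\Lambda^\sharp\tau_R}n_R\big]+\frac{p_R}\zeta\,\BE e^{-\zeta\Lambda^\sharp\tau_R}+o(1).
\]
Here $n_R\in[1,2T/\delta]$ is the conditional mean, given $\filt_{\tau_R}$, of the number of samples in $\mathcal B_R$ during $[\tau_R,\tau_R+2T)$.

For $R=\infty$, the bound $n_R\ge1$ gives $\limsup\BE e^{-\zeta\Lambda^\sharp\tau_\infty}\le1/(1+\zeta)$. For finite $R$, Lemma \ref{L:layer}(b) and $\delta/h\to\infty$ give $n_R=1+o(1)$ on $\{\tau_R<\varsigma\}$. With \eqref{E:bad}, this yields $\BE e^{-\zeta\Lambda^\sharp\tau_R}\to p_R/(p_R+\zeta)$. Since $\tau_\infty\le\tau_R$, letting $R\to\infty$ proves $\Lambda^\sharp\tau_\infty\Rightarrow\mathcal E$. Finally, $\tau^\sharp=\tau_\infty$ unless a reset occurs at time $\tau^\sharp$, which has probability at most $\delta$.
\end{proof}

\section{Proofs of Lemmas \ref{L:geometry}--\ref{L:mixing} and \ref{L:layer}}\label{S:Lemmas}

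\begin{proof}[Proof of Lemma \ref{L:geometry}]
(a) By Fenchel's inequality, if $H(x,\nabla u)\le0$ along a path, then the action of the path is at least the increment of $u$. By \eqref{E:collar}, this applies to $u=\beta_0r$ in the collar. It gives the bound for $V$ on $D^c$ and the positivity of $\Psi$ on $D$. In particular, $\Gamma$ is a compact subset of $\overline D$. Following the flow of $b$ toward $0$ costs nothing, so $\Psi\le V^*$ on $D$.

Let $x_t$ be the flow of $b$ from $x$, and put $\ell(x)\triangleq\eta_0\int_0^\infty|x_t|^2dt$. This function is smooth near $\overline D$, and on $\overline D$ it satisfies $\ell\ge\eta_0|x|^2/C$, $|\nabla\ell|\le C\eta_0|x|$ and $b\cdot\nabla\ell=-\eta_0|x|^2$. For small fixed $\eta_0$, therefore,
\begin{equation}\label{E:ell}
H(x,\nabla\ell)\le-|x|^2/C\quad\text{on }\overline D.
\end{equation}
Thus $V\ge\min(\ell,\min_{\partial D}\ell)\ge|x|^2/C$ on $\overline D$, and $Q$ is positive definite.

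At $z$, the vector $\nabla V$ is normal to $\partial D$, and it is nonzero by the bound on $D^c$. Equation \eqref{E:HJ} then forces $\nabla V(z)=p_*$. With $M\triangleq Db(0)$, the quadratic terms of \eqref{E:HJ} at $0$ give
\[
D\hat b(0)=M+a(0)Q=-Q^{-1}M^\top Q .
\]
Taking traces yields $\varrho(0)=0$. The identity also shows that $0$ is a hyperbolic source of $\hat b$.

(b) By \eqref{E:HJ}, $\hat b\cdot\nabla V=\frac12\nabla V\cdot a\nabla V$. So the action along an orbit of $\hat b$ equals the increment of $V$, and $V+\Psi$ cannot increase backward in time. Hence the backward orbit of a point of $\Gamma$ stays in $\Gamma$. On its limit set $V$ is constant, so $\nabla V=0$ and $\hat b=b$ there. That limit set is a compact subset of $\overline D$ invariant under $b$, and so it equals $\{0\}$.

Let $\cN$ be the set of points whose backward orbit stays in the open neighborhood of Assumption \ref{A:V} and tends to $0$. It contains $\Gamma$, and it is open because $0$ is a source. On $\cN$, the map $\varphi_t(\cdot)$ and each of its derivatives decay exponentially as $t\to-\infty$, locally uniformly. The claims about $u$ follow by differentiating under the integral.
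\end{proof}

\begin{proof}[Proof of Lemma \ref{L:hold}]
\emph{Step 1: a parametrix.} Let $\Phi(y,x)$ be half the squared distance in the metric $a^{-1}$. For small $r_1>0$, it is smooth with bounded derivatives on $\{|x-y|\le3r_1\}$. It satisfies $\nabla_x\Phi\cdot a\nabla_x\Phi=2\Phi$, and $\mathcal R\triangleq a\nabla_x\Phi\cdot\nabla_x$ is the radial field $\xi\cdot\partial_\xi$ in normal coordinates $\xi$ at $y$. Insert
\[
\Sigma=\frac\Phi t+\frac{nh}2\log(2\pi ht)+\sum_{j=0}^Nt^js_j(y,x)
\]
into $\partial_t\Sigma-\mathcal G_v[\Sigma]$, where $v=c_\delta(\cdot,y)$. The coefficient of $t^{-2}$ vanishes. That of $t^{j-1}$ vanishes if $(j+\mathcal R)s_j=f_j$, where $f_j$ is determined by $s_0,\dots,s_{j-1}$ and
\[
f_0=-v\cdot\nabla_x\Phi+h\big(\dv a\cdot\nabla_x\Phi+\tfrac12a:D_x^2\Phi-\tfrac n2\big).
\]
Note that $f_0=0$ at $x=y$. These equations are solved by $s_j(\xi)=\int_0^1u^{j-1}f_j(u\xi)\,du$, and we add the constant $\frac h2\log\det a(y)$ to $s_0$. The $s_j$ have bounded derivatives in $(y,x)$, uniformly in $\delta,h\le1$. Thus $q_t\triangleq e^{-\Sigma/h}$ satisfies
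\[
(\partial_t-L_y^*)q_t=O(t^N/h)\,q_t ,
\]
and $q_t(y,\cdot)$ tends to the unit mass at $y$ as $t\searrow0$.

Let $\chi(x-y)$ be a smooth cutoff, equal to $1$ for $|x-y|\le r_1$ and to $0$ for $|x-y|\ge2r_1$. Put $q_t^\pm\triangleq\chi q_te^{\pm C_1t^{N+1}/h}$. For large $C_1$ and small $t_0$,
\[
\pm(\partial_t-L_y^*)q^\pm_t\ge-Ce^{-1/(Cht)}\one_{\{|x-y|\le2r_1\}},\qquad t\le t_0 .
\]
The error term comes from derivatives of $\chi$, on whose support $\Phi\ge1/C$. For smooth $\psi$ with $0\le\psi\le1$, differentiate $\int q_s^\pm\,e^{(t-s)L_y}\psi\,dx$ in $s$ and integrate over $(0,t)$. This gives
\begin{equation}\label{E:kernel}
P_t\psi(y)=e^{O(t^{N+1}/h)}\int\chi q_t\psi\,dx+O\big(e^{-1/(Cht)}\big).
\end{equation}
The estimate extends to Borel $\psi$ by approximation. Integrating it against $e^{-U(y)/h}dy$ multiplies the last error by at most $e^{C/h}$, which is absorbed if $t_0$ is small.

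\emph{Step 2: integration over the sample.} We have
\[
\int\chi q_t\,e^{-U(y)/h}dy=\frac{e^{-U(x)/h}}{(2\pi ht)^{n/2}}\int\chi\,e^{-\Xi(y)/(ht)}dy,\qquad \Xi\triangleq\Phi+t\Big(U(y)-U(x)+\sum_jt^js_j\Big).
\]
For small $r_1$ and $t_0$, the function $\Xi$ is uniformly strictly convex on $\{|y-x|\le2r_1\}$. Its minimizer is $y^*=x+O(t)$. Laplace's method with large parameter $1/(ht)$ evaluates the right side as
\[
e^{-U(x)/h-\Xi(y^*)/(ht)}\Big(\sum_{k=0}^N(ht)^kA_k+O((ht)^{N+1})\Big),\qquad A_0\ge1/C .
\]
The $A_k$ and $\Xi(y^*)$ are smooth in $t\in[0,t_0]$, with uniformly bounded derivatives, and $\Xi(y^*)=0$ at $t=0$. Take $-h\log$ and apply Taylor's formula in $t$. We obtain
\[
U(x)+\sum_{j=0}^Nt^jE_j(x)+O(t^{N+1}),
\]
where the $E_j$ are continuous and bounded, uniformly in $\delta,h\le1$. This proves \eqref{E:hold} once the $E_j$ are identified.

\emph{Step 3: the coefficients.} Fix $h$, and let $\rho\triangleq e^{-U/h}$. For $\psi\in C_c^\infty$, Dynkin's formula gives the asymptotic expansion $P_t\psi\sim\sum_jt^j\mathcal L_j\psi/j!$ as $t\searrow0$. Here $\mathcal L_j\psi(y)\triangleq(L_y^j\psi)(y)$ defines a differential operator. Comparing the two expansions shows that $E_0=0$, and that the other $E_j$ are the coefficients $\cF_j[U]$ of the formal series
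\[
-h\log\sum_{j\ge0}\frac{t^j}{j!}\frac{\mathcal L_j^*\rho}\rho=\sum_{j\ge1}t^j\cF_j[U].
\]
Each $\cF_j[U]$ is a polynomial in $\delta$, $h$, $1/h$ and the derivatives of $U$. By Step 2 it stays bounded as $h\searrow0$ for every fixed $U$, and any finite set of derivatives at a point is realized by some $U$. So no negative powers of $h$ occur.

The operator $L\triangleq\mathcal L_1$ is the generator with drift $c_\delta(x,x)$, which gives the formula for $\cF_1$. Now put $\delta=0$. The function $c(x,y)-b(x)$ vanishes at $x=y$, and its $x$-derivative there is $-\sJ$. Therefore
\[
\mathcal L_2-L^2=-(\sJ b)\cdot\nabla-h\,(\sJ a):D^2+h\,v_2\cdot\nabla
\]
for a smooth vector field $v_2$. It follows that
\[
-h\,(\mathcal L_2-L^2)^*\rho/\rho=\nabla U\cdot\sJ(b+a\nabla U)+O(h).
\]
Since $L^*\rho=-\cF_1\rho/h$, we also have
\[
-h\big[(L^*)^2\rho/\rho-(L^*\rho/\rho)^2\big]=-(b+a\nabla U)\cdot\nabla\cF_1+O(h).
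\]
The two left sides add up to $2\cF_2$, which proves \eqref{E:F2}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{L:apriori}]
(a) Consider a hold, or the part of a hold that follows a stopping time. The drift moves the state by $O(\delta)$, and the martingale part has quadratic variation $O(h\delta)$. By the exponential martingale inequality, a displacement of size $\delta^{1/4}$ has conditional probability at most $C\exp\{-1/(Ch\sqrt\delta)\}$. This is $\delta$ times a negligible quantity. Summing over holds proves both claims.

(b) We may assume $x\in D$. The triangle inequality for $V(\cdot,\cdot)$, applied to short straight paths, gives $H(x,-\nabla\Psi)\le0$ wherever $\Psi$ is differentiable. Fix a small $\eta>0$. Since $H$ is convex in $p$, a sufficiently fine mollification $\Psi_\eta$ satisfies $|\Psi_\eta-\Psi|\le\eta$ and $H(x,-\nabla\Psi_\eta)\le\eta^4$ on $\overline D$. Put $u\triangleq-(1-\eta)\Psi_\eta+\eta\ell$. By \eqref{E:ell} and convexity,
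\[
|u+\Psi|\le C\eta,\qquad H(x,\nabla u)\le\eta^4-\eta|x|^2/C\quad\text{on }\overline D,
\]
with $C$ independent of $\eta$.

Before $\tau\wedge\varsigma$, the drift of $e^{u(X_t)/h}$ is $h^{-1}e^{u/h}\big(H(X_t,\nabla u)+o(1)\big)$. It is negative where $|X_t|\ge\eta$, and elsewhere it is at most $h^{-1}e^{-(V^*-C\eta)/h}$. Optional stopping gives
\[
e^{-C\eta/h}\,\BP_x(\tau\le2T\wedge\varsigma)\le e^{-(\Psi(x)-C\eta)/h}+2Th^{-1}e^{-(V^*-C\eta)/h}.
\]
Now use $\Psi\le V^*$ and part (a), and choose $\eta$ small in terms of $\gamma$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{L:mixing}]
We find a time $t_*=O(\log(1/\eps))$ at which the laws from any two starting points are at total variation distance at most $1-1/C$. This suffices, because $(1-1/C)^{\lfloor T/t_*\rfloor}$ is negligible. All times below are rounded up to multiples of $\delta$.

\emph{Step 1: reaching a small ball.} Without resets, $X$ follows the flow of $b$ on bounded time intervals with probability tending to one. This holds uniformly in the starting point, by Gronwall's inequality as in \cite[Theorem 2.3]{DP}. The compact set $\{r\le r_0\}$ is attracted to $0$. Given a small ball around $0$, choose $t_1$ so that the flow brings this set well inside the ball by time $t_1$.

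If $r(x)\le r_0$, consider the event that no coin succeeds up to time $t_1$. If $r(x)>r_0$, the flow stays in $\{r>3r_0/4\}$ for a fixed time $t_2\le t_1$. In that case, consider the event that exactly one coin succeeds up to time $t_1$, and that it does so before $t_2$. Both events have probability at least $1/C$ and are independent of $W$. Hence $X_{t_1}$ lies in the ball with probability at least $1/C$, for every $x$.

\emph{Step 2: reaching distance $O(\eps)$.} We have $|b(x)|\le C|x|$ and $|c_\delta(x',x)-b(x)|\le C(|x'-x|+\delta|x|)$. Gronwall's inequality gives
\begin{equation}\label{E:increment}
\BE_x|X_t-x|^2\le C(\delta^2|x|^2+h\delta),\qquad t<\delta .
\end{equation}
So the state just before the next sample is $x+\delta b(x)$, plus a centered term with second moment $O(h\delta)$, plus a term with second moment $O(\delta^4|x|^2+h\delta^3)$.

Choose a positive definite quadratic form $\ell_0$ and $\eta>0$ such that $b\cdot\nabla\ell_0\le-\ell_0/C$ on $\{\ell_0\le\eta\}$. A reset can only decrease $\ell_0$. Expanding the quadratic form therefore gives
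\[
\BE_x\ell_0(X_\delta)\le(1-\delta/C)\,\ell_0(x)+Ch\delta\qquad\text{if }\ell_0(x)\le\eta .
\]
Start with $\ell_0(x)\le\eta/8$ and run for a time $C\log(1/\eps)$. By optional stopping, the chain leaves $\{\ell_0\le\eta\}$ with probability at most $\frac18+o(1)$. On the complementary event, the expectation of the final value of $\ell_0$ is $O(h)$. Thus, for a fixed $R$, the final state satisfies $|X|\le R\eps$ with probability at least $\frac12$.

\emph{Step 3: overlap.} Start with $|x|\le R\eps$ and consider the interval $[0,2]$. A reset has probability $o(1)$, and without resets $\BE|X_t|^2\le Ch$. By Girsanov's theorem and \eqref{E:increment}, the relative entropy of the process without resets, with respect to the diffusion with drift $b$, is at most
\[
\frac Ch\,\BE\int_0^2\big|c_\delta(X_t,X_{\pi_\delta(t)})-b(X_t)\big|^2dt\le C\delta .
\]
By Pinsker's inequality, it suffices to prove overlap for that diffusion. After division by $\eps$, it has drift $b(\eps\xi)/\eps$ and diffusion matrix $a(\eps\xi)$. These are uniformly smooth and elliptic on $\{|\xi|\le2R\}$. The interior lower bound for the Dirichlet heat kernel \cite{Ar} shows that its transition density is at least $1/C$ between points of $\{|\xi|\le R\}$, at times in $[1,2]$. Combining the three steps proves the claim.
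\end{proof}

\begin{proof}[Proof of Lemma \ref{L:layer}]
Stop the process when $|X_t-X_{\pi_\delta(t)}|$ reaches $2\delta^{1/4}$ or $r(X_t)$ reaches $r_0/2$. The first event has negligible probability on $[S,S+2T]$, by Lemma \ref{L:apriori}(a). Before stopping there is no reset, and the drift of $X$ is $b(X_t)+o(1)$.

(a) The coefficients are bounded, so with probability $1-o(1)$ the process stays within $\sqrt\eps$ of $X_S$ up to time $S+hs_0$. Stop it also when this fails. By It\^o's formula and \eqref{E:collar}, the process $r(X_{S+hs})/h$ has, until stopped, unit diffusion coefficient and drift $-\beta(X_S)+o(1)$. Continue it after stopping as a Brownian motion with drift $-\beta(X_S)$. The claim follows from Girsanov's theorem and Pinsker's inequality.

(b) Let $\Upsilon_t\triangleq e^{\beta_0r(X_t)/h}$, so that $\Upsilon_S\le e^{\beta_0R}$. In the collar, \eqref{E:collar} shows that its drift is at most $h^{-1}(-2\beta_0^2+\frac12\beta_0^2+o(1))\Upsilon_t$. Where $r<-r_0$, its drift is $O(h^{-1}e^{-\beta_0r_0/h})$. So before stopping the drift is everywhere at most
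\[
-\beta_0^2h^{-1}\Upsilon_t+Ch^{-1}e^{-\beta_0r_0/h}.
\]
By optional stopping, the level $r_0/2$ is reached by time $S+2T$ with probability $O(e^{-\beta_0r_0/(2h)})$. Optional stopping applied to $e^{\beta_0^2t/h}\Upsilon_{S+t}$ bounds the expectation of $\Upsilon_{S+t}$, on the event of no stopping, by $e^{\beta_0R-\beta_0^2t/h}+Ce^{-\beta_0r_0/h}$. Since $\Upsilon\ge1$ outside $D$, the claim follows.
\end{proof}

\section{Examples}\label{S:Examples}

\subsection{A Gaussian check}
Let $k>0$ and $\sJ\in\BR$, and consider
\[
dX_t=\big[-(k+\sJ)X_t+\sJ X_{\pi_\delta(t)}\big]dt+\eps\,dW_t,\qquad D=(-2,1).
\]
Here $b=-kx$, $V=kx^2$, $z=1$ and $\varphi_t=e^{kt}$. Our formulas give $w_*=2k^2\sJ$ and $\sV_1=k\sJ/2$.

These values can be checked directly. The periodic law of $X$ is centered Gaussian with variance $\eps^2v(t)$, where
\[
v(t)=\Big(1-k\int_0^te^{-(k+\sJ)s}ds\Big)^2v(0)+\int_0^te^{-2(k+\sJ)s}ds,\qquad v(\delta)=v(0).
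\]
Expanding in $\delta$, the exponent of its density at $z=1$ is
\[
\frac1{2v(\theta\delta)}=k+\frac{k\sJ}2\,\delta+\delta^2\big(\text{const}-k^2\sJ\,\theta(1-\theta)\big)+O(\delta^3),
\]
in agreement with \eqref{E:V1}. For an integrator with feedback $\kappa(x)=-kx$, we have $\sJ=-k$. Sampling then lowers the barrier by $k^2\delta/2$ to first order. The phase density in Regime 2 is proportional to $\exp\{-\cc^2k^3\theta(1-\theta)\}$.

\subsection{Both signs for one stabilizing controller}
In the plane, take $\sigma=I$ and
\[
f(x)=(x_1,\,-6x_1-x_2)^\top,\qquad g=(1,-3)^\top,\qquad \kappa(x)=-2x_1 .
\]
The plant is unstable, while the closed loop has $b(x)=-x$ and $V=|x|^2$. Let $D$ be an off-center disc containing $0$, and let $z$ be its boundary point nearest to $0$. Then
\[
w_*=2z\cdot\sJ z=4z_1(3z_2-z_1).
\]
In Regime 3, exits lock to the sampling instants if $z=(1,0)$, and to the midpoints if $z=(1,1)$. So the type of locking depends on the safe region as well as on the controller.

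\section{Conclusions}\label{S:Conclusions}

Under Assumptions \ref{A:coeff}--\ref{A:V}, the three regimes that organize the typical fluctuations of a sampled system also organize the timing of its exits. Provided $w_*\ne0$, they correspond to a uniform phase, a nonuniform density, and complete locking. The sign of $w_*$, a local quantity at the exit point, decides whether exits favor the instants at which the controller can see them.

We have not treated the case $w_*=0$ in Regime 3, or periods that tend to zero more slowly than every power of $\eps$. Degenerate noise and exit from the whole basin of attraction also remain to be studied, since Lemma \ref{L:layer} relies on both ellipticity and an inward drift. Finally, it would be useful to know how much jitter in the sampling times is needed to remove the locking.

\end{document}
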